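# Age-Aware Gossiping with Limited Connectivity: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source tracked by $n$ gossiping nodes, each with at most $d\ge3$ neighbors. The source changes version at rate $\lambda_e$ and updates the network at rate $\lambda$, and the nodes share a total gossip rate $n\lambda$. The ASUMAN scheme of Mitra and Ulukus hands this rate to the freshest nodes, and its clustered form has $O(1)$ version age with $O(\sqrt n)$ connectivity. We determine how far the principle of favoring fresh nodes can go. Call a scheme *age-based* if it reassigns rates only when the source changes, and never gives a node less rate than any node that is at least as stale. For fixed $\lambda_e/\lambda$ and instantaneous network-wide sensing, the least average age over all age-based schemes and all topologies is
$$\left(1+\frac{\lambda_e}{\lambda}\right)(\log^*n-\log^*d)+O(1),$$
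where $\log^*$ is the iterated logarithm. Thus, in this class, $O(1)$ age is impossible with finite connectivity but possible with connectivity $\log\log\log n$. Our scheme uses a precomputed tree, stored older versions, and one control announcement per source change. For fixed $d$, it is optimal up to an additive constant on every expander. We also show that ASUMAN itself, run without clusters, needs polynomial connectivity for $O(1)$ age, and that an arbitrarily small power of $n$ suffices. For fixed $d$, its best age is $n^{\alpha+o(1)}$ with $\alpha=\min\{1,\log(1+\lambda/\lambda_e)/\log(d-1)\}$. This gives counterexamples to the $\Omega(n)$ bound stated for all symmetric networks of finite connectivity in the arXiv version of their paper.

## I. Introduction

In a gossip network, nodes keep track of a changing source by relaying what they know to their neighbors. Freshness is commonly measured by the version age, the number of versions by which a node trails the source. Yates [3] showed that uniform gossiping has $\Theta(\log n)$ age on a fully-connected network. Many other topologies have been studied since; see the survey [4]. Reference [5] treats clustered networks, and [6] treats grids, generalized rings and hypercubes. Reference [7] determines the order of the age on every bounded-degree graph, which is $\Theta(\log n)$ on expanders.

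Mitra and Ulukus [1], [2] observed that the rate of stale nodes is better spent on fresh ones. In their scheme, ASUMAN, the nodes sense each other's ages whenever the source changes, and the minimum-age nodes take the whole gossip rate. Reference [1] obtains $O(1)$ age with linear connectivity, and with $O(\sqrt n)$ connectivity by using clusters. It also states that the age is $\Omega(n)$ on every symmetric network of finite connectivity. Other opportunistic schemes are given in [8] for fully-connected networks and in [9] for clustered networks. These works do not determine how much connectivity the principle requires.

We answer this question up to an additive constant in the age. The lower bound rests on the fact that a node can be fast only if few nodes are as fresh as it is. If a $1/y$ fraction of the network holds one version, a newer version can multiply its holders by only $e^{O(y)}$ between source changes, when $y\ge d$. Fast dissemination therefore needs a tower of distinct versions, each held by an exponentially smaller fraction than the last. A typical node trails all of them. Towers arise for a similar reason in parallel load balancing [10].

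Next, we give a scheme that maintains such a tower. Each node sets its rate from its rank in the age order, and each tier of a spanning tree is kept one delivered version behind the tier above. This develops the hierarchical idea of [1], [5].

Finally, we analyze ASUMAN itself. To illustrate the results, take $\lambda=\lambda_e$ and a 6-regular Ramanujan Cayley graph. On this symmetric network, ASUMAN has age $n^{0.430\ldots+o(1)}$ and uniform gossiping has age $\Theta(\log n)$, while the best age-based scheme has age $2\log^*n+O(1)$.

## II. System Model

The $n$ nodes form an undirected graph of maximum degree at most $d$, where $3\le d<n$. We call $d$ the connectivity. The source updates itself at the times $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda_e$, and $T_0=0$. During *frame* $k$, the interval $[T_k,T_{k+1})$, it holds version $k$. It makes *deliveries* at Poisson rate $\lambda$, each giving its current version to a uniformly chosen node.

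All nodes start with version 0. A node may store the versions it receives, and its version is the newest of them. Its age $\Delta_i(t)$ is the source version minus its own. We write $\Delta_i[k]=\Delta_i(T_k)$.

**Definition 1.** An *age-based scheme* chooses at each $T_k$ rates $r_i[k]\ge0$ such that
$$\sum_i r_i[k]\le n\lambda,\qquad \Delta_i[k]\le\Delta_j[k]\ \Longrightarrow\ r_i[k]\ge r_j[k].\tag{1}$$
During frame $k$, node $i$ has a Poisson clock of rate $r_i[k]$. At each tick it may send one version that it holds to one neighbor. All choices may depend on the entire past.

Uniform gossiping and ASUMAN are age-based. The clustered scheme of [1] compares ages within each cluster separately and need not satisfy (1). As in [1, Lemma 2], sensing takes no time, and its control signals are heard by all nodes.

The average ages are
$$a_i=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\big[\Delta_i[k]-1\big],\qquad a=\frac1n\sum_i a_i.$$
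These are time averages, since $\Delta_i[k]-1=\Delta_i(T_k^-)$ and Poisson arrivals see time averages [11]. If the limits do not exist, our lower bounds hold for the lower limit of the network average, and our upper bounds hold for the upper limit.

A frame is *productive* if it contains a delivery. Frames are productive independently, with probability $p=\lambda/(\lambda+\lambda_e)$. Let $q=1-p$. Given $k\ge1$, let $w_1>w_2>\cdots$ be the productive frames before frame $k$, counting $0,-1,-2,\ldots$ as productive. Node $i$ has *lag* $L_i[k]=\ell$ if its version at $T_k$ is $w_\ell$. With $w_0=k$ and $\Gamma_\ell=w_{\ell-1}-w_\ell\ge1$,
$$\Delta_i[k]=\sum_{\ell=1}^{L_i[k]}\Gamma_\ell.\tag{2}$$
The $\Gamma_\ell$ are dominated termwise by i.i.d. geometric variables of mean $1/p$, and $\mathbb E\Gamma_\ell\to1/p$ as $k\to\infty$. Deliveries alone ensure that
$$\mathbb P(L_i[k]>y)\le(1-1/n)^y\quad(y=1,2,\ldots),\qquad a_i\le n\lambda_e/\lambda.\tag{3}$$

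Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. The positive constants $c,C$ may change from line to line. They depend only on $\lambda_e/\lambda$ unless stated otherwise. In the proofs, we scale time so that $\lambda_e=1$.

## III. Lower Bound for Age-Based Gossiping

Let $S_j[k]$ be the number of nodes whose version at $T_k$ is at least $j$. Lemma 1 shows that a large drop in this sequence stalls all the newer versions.

**Lemma 1.** *Let $y\ge d$, $\delta=1/(2+8\lambda/\lambda_e)$ and $W=\lfloor\delta y\rfloor$. Suppose that an age-based scheme has*
$$S_{j-1}[k]\ge n/y,\qquad S_j[k]+1\le2ne^{-y^2}.$$
*Then, given the past at $T_k$, we have $S_j[k+W]\le n/2$ with probability at least $1/2$.*

**Proof:** Consider a frame $s\ge k$, of length $\tau$. A node whose version at $T_s$ is below $j$ has at least $n/y$ nodes that are at least as fresh. By (1), its rate is at most $\lambda y$.

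At $T_s$, mark the nodes with version at least $j$ and all their neighbors. Mark further nodes as they receive such a version. The original $S_j[s]$ nodes cannot create new marks. Every other marked node, and the source, sends at rate at most $\lambda y$. Conditioning on all frame times, which are independent of the underlying clocks and the deliveries, Grönwall's inequality gives
$$\mathbb E\big[S_j[s+1]+1\big]\le(d+1)e^{\lambda y\tau}\,\mathbb E\big[S_j[s]+1\big].$$

With probability at least $3/4$, we have $T_{k+W}-T_k\le4W$. Since $\log(d+1)\le y$, the conditional mean of $S_j[k+W]$ is then at most
$$2n\exp\big(-y^2+(1+4\lambda)Wy\big)\le2ne^{-y^2/2}\le n/8.$$
Markov's inequality completes the proof. ∎

In Theorem 1, we show that a scheme loses more in these stalls than it gains by shortening the tower.

**Theorem 1.** *On every network of connectivity $d$, every age-based scheme satisfies*
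$$a\ge\left(1+\frac{\lambda_e}{\lambda}\right)(\log^*n-\log^*d)-C.$$

**Proof:** Let $y_*$ be a large constant, and set $y_0=\max\{d,y_*\}$ and $y_{z+1}=\exp(y_z^2)$. Note that $y_z\ge4^zy_*$. If $y_0>n$, the claim is trivial. Otherwise, let $m$ be the largest index with $y_m\le n$. Since $4y_{z+1}^2\le\exp(4y_z^2)$ and $y_{m+1}>n$,
$$\log^*n\le m+1+\log^*(4y_0^2)\le m+\log^*d+C.\tag{4}$$

Define the average excess and deficit of the lags by
$$X_k=\frac1n\sum_i(L_i[k]-m)^+,\qquad Y_k=\frac1n\sum_i(m-L_i[k])^+.$$
For $0\le z\le m$, let $F_z$ be the number of nodes with $L_i[k]\le m-z$. Let $Z_k$ be the largest $z$ with $F_z+1\ge2n/y_z$, or $-1$ if there is none. Since $F_m=0$, we have $Z_k<m$. Also,
$$Y_k=\frac1n\sum_{z=1}^mF_z\le Z_k^++\sum_{z\ge1}\frac2{y_z}\le Z_k^++1.\tag{5}$$

Suppose that $Z_k=z\ge0$, and put $j=w_{m-z}+1$. Then
$$S_{j-1}[k]=F_z\ge n/y_z,\qquad S_j[k]+1=F_{z+1}+1<2ne^{-y_z^2}.$$
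Thus Lemma 1 applies with $W_z=\lfloor\delta y_z\rfloor$. For large $y_*$, at least $pW_z/2$ of the next $W_z$ frames are productive with probability at least $3/4$. Hence, with probability at least $1/4$, half of the nodes have lag at least
$$m-z+pW_z/2\ge m+p\delta y_z/4$$
at $T_{k+W_z}$. Therefore,
$$\mathbb EX_{k+W_z}\ge\frac{p\delta y_z}{32}\,\mathbb P(Z_k=z).\tag{6}$$

Choose $y_*$ so large that $\frac{32}{p\delta}\sum_z z/y_z\le p/2$. Sum (5) over $k\le K$ and use (6) whenever $k+W_z\le K$. This gives
$$\sum_{k\le K}\mathbb EY_k\le K+\frac p2\sum_{k\le K}\mathbb EX_k+\sum_{z<m}zW_z.\tag{7}$$
The last term does not depend on $K$.

It remains to convert lags to ages. Let
$$R_k=\max_{0\le s\le m}\ \sum_{\ell=m-s+1}^m(\Gamma_\ell-2/p).$$
A random walk whose steps have mean $-\mu<0$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\mu)$ [12]. Thus $\mathbb ER_k\le1/p$. By (2),
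$$\frac1n\sum_i\Delta_i[k]\ge\sum_{\ell=1}^m\Gamma_\ell+X_k-\frac2pY_k-R_k.$$
Take expectations, average over $k\le K$, and apply (7). The terms in $X_k$ cancel, leaving $a+1\ge(m-3)/p$. With (4), this proves the theorem. ∎

The proof does not use how the source chooses its recipients. It uses the graph only through the fact that a node reaches at most $d$ others per frame. Hence it also covers the asymmetric source rates and the randomly redrawn neighbors of [1].

## IV. Opportunistic Gossiping via Tiers

In this section, we construct a scheme for networks that contain a suitable tree. In a rooted tree, the *level* $h(u)$ is the number of nodes on a longest downward path starting at $u$.

**Definition 2.** A *$(D,\gamma)$-backbone* is a rooted subtree of the network with $N$ nodes, where $b=n/N\le\log n$, such that:

1. Each backbone node has at most $D$ children in the backbone.
2. For every $h\ge1$, at most $DNe^{-\gamma h}$ backbone nodes have level at least $h$.
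3. Every remaining node is assigned as a child to an adjacent backbone node, with at most $Db$ assigned to each.

We give the remaining nodes level 0. Levels increase strictly toward the root, whose level is $H=O(\log n)$. Throughout this section, constants may also depend on $D$ and $\gamma>0$.

### A. The Scheme

*Rates.* The *rank* $\rho_i[k]$ is the number of nodes with age at most $\Delta_i[k]$. It can be sensed by letting every node send its ASUMAN back-off signal and counting the signals. We set
$$r_i[k]=\frac\lambda4\left(\sqrt{\frac n{\rho_i[k]}}+b\,\mathbf 1\{\rho_i[k]\le2N\}\right).\tag{8}$$
At most $s$ nodes have rank at most $s$. Thus the rates sum to at most $\frac\lambda4(2n+2Nb)=n\lambda$, and (1) holds.

*Tiers.* For a large integer constant $h_*$, define
$$h_1=1,\qquad h_2=\max\{h_*,\lceil b^{1/20}\rceil\},\qquad h_{z+1}=\lfloor e^{\gamma h_z/40}\rfloor\quad(z\ge2).$$
A node has tier $t(u)=z$ if $h_z\le h(u)<h_{z+1}$, and tier 0 if $h(u)=0$. Note that $t(u)\le h(u)$. Let $m$ now denote the tier of the root.

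For large $h_*$, the numbers $x_z=\gamma h_z/80$ satisfy $x_{z+1}\ge e^{x_z}$ for $z\ge2$. Also, $\log^*x_2\ge\log^*b-C$ and $x_m=O(\log n)$. Hence
$$m\le\log^*n-\log^*b+C.\tag{9}$$

*Releases.* Let $Q=\lceil\log^2n\rceil$. A version $w$ held by the root at $T_k$ is *released* if the root also holds the version of every productive frame $w'\ge0$ with $k-Q\le w'<w$. The root knows which frames were productive, because exactly these are followed by minimum age 1. A released version stays released.

Let $\nu_0[k]<\cdots<\nu_m[k]$ be the $m+1$ newest released versions. Until there are that many, set all of them to 0. Then $\nu_z[k]$ is nondecreasing in both $z$ and $k$. The root announces these version numbers, without their data, during sensing.

*Forwarding.* At each tick in frame $k$, a node picks at most one of the following tasks at random. It performs the task if it holds the required version.

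- For each $1\le g\le Q$: send version $k-g$ to the parent, with probability $1/(6g^2)$.
- For each backbone child $x$ and each $0\le z\le t(x)$: send $\nu_z[k]$ to $x$, with probability $1/(3D(h(x)+1))$.
- For each child of level 0: send it $\nu_0[k]$, with probability $1/(3Db)$.

Each of the three groups has total probability at most $1/3$.

### B. Average Age

Node $u$ is *current after frame $s$* if it holds $\nu_0[s],\ldots,\nu_{t(u)}[s]$ at $T_{s+1}$. The root already holds these versions at $T_s$. A node is a *carrier* of $w$ if the source delivered $w$ to it or to one of its descendants. Each delivery creates at most $H+1$ carriers. Lemma 2 shows that only carriers can be ahead of their tier.

**Lemma 2.** *If $u$ holds a version $w>\nu_{t(u)}[s]$ at $T_{s+1}$, then $u$ is a carrier of $w$.*

**Proof:** The parent of $u$ has never sent it a version above $\nu_{t(u)}[s]$. Thus $w$ came from the source or from a child. In the latter case, the child's tier is at most $t(u)$, so the child satisfies the same hypothesis. The claim follows by induction on the level. ∎

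We realize each task of each node by an independent unit-intensity Poisson process on $[0,\infty)^2$, whose first coordinate is time. The task *rings at rate $r$* at the points whose second coordinate is below $r$ times the task's probability. Node $u$ picks the task whenever it rings at rate $r_u[s]$. For a fixed $r$, ringing does not depend on the state of the network.

By (3), we may assume that $n$ is large. Fix $k\ge2n^3$. The $n^3$ frames before frame $k$ form the *window*, and the last $3n^2$ of them are *recent*. A frame is *long* if its length is at least 1. Let $\mathcal G$ be the event that, within the window:

- Any $Q$ consecutive frames contain at least $H+1$ productive frames, at least $H$ long frames, and at most $Q^2$ deliveries.
- In every long frame, every upward task rings at rate $\lambda n^{1/4}/4$.

By Chernoff bounds, each instance of the first condition fails with probability at most $e^{-cQ}$. Each instance of the second fails with probability at most $\exp(-\lambda n^{1/4}/(24Q^2))$. A union bound gives
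$$\mathbb P(\mathcal G^c)\le n^{-20}.\tag{10}$$
Next, we show that (8) makes the right nodes fast.

**Lemma 3.** *On $\mathcal G$, the following hold.*

*(a) Let $w$ be a productive frame in the window. Until the root holds $w$, every long frame $s<k$ with $w<s\le w+Q$ moves $w$ from each of its holders to that holder's parent. In particular, the root holds $w$ at $T_{w+Q+1}$ if $w+Q<k$.*

*(b) Let $s$ be recent. A backbone node $u$ that is current after frame $s-1$ has*
$$r_u[s]\ge\hat r(u):=\max\{\lambda b/4,\ c_1(h(u)+1)^{20}\},$$
*where $c_1>0$ is a constant.*

**Proof:** (a) If the root lacks $w$ at $T_s$, then no version $w$ or newer has been released. By Lemma 2, a node with version at least $w$ is a carrier of one of $w,\ldots,s-1$. Thus each holder of $w$ has rank at most $(H+1)Q^2\le\sqrt n$, and rate at least $\lambda n^{1/4}/4$. The claims now follow from the definition of $\mathcal G$, since every node is within $H$ hops of the root.

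(b) By (a), the versions of all productive frames in $[s-1-2Q,\,s-2-Q]$ are released at $T_{s-1}$. There are at least $H+1\ge m+1$ of them. Hence the $\nu_z[s-1]$ are distinct, and all are at least $s-1-2Q$.

Let $z=t(u)$, and let $n_z$ be the number of nodes of tier at least $z$. By Lemma 2, a node at least as fresh as $u$ either has tier at least $z$ or is a carrier of a version in $[s-1-2Q,\,s-1]$. Therefore,
$$\rho_u[s]\le n_z+3Q^2(H+1)\le n_z+\sqrt n\le2N.$$
This gives $r_u[s]\ge\lambda b/4$. If $z=1$, then $(h(u)+1)^{20}\le h_2^{20}\le Cb$, and we are done. If $z\ge2$, then $n_z\le Dne^{-\gamma h_z}$, so
$$r_u[s]\ge c\min\{e^{\gamma h_z/2},n^{1/4}\}\ge c\min\{h_{z+1},H+1\}^{20}\ge c(h(u)+1)^{20}.\qquad∎$$

Now we study the downward flow. In a frame $s$ of length $\tau$, associate with level $h$ the slot
$$\left[T_s+\frac{\tau}{h+2},\ T_s+\frac{\tau}{h+1}\right).$$
Higher levels have earlier slots. The slots are used only in the analysis. A node $x$ with parent $u$ is *served* in frame $s$ if every task of $u$ addressed to $x$ rings at rate $\hat r(u)$ in the slot of $h(x)$.

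Let $\mathcal E_s(v)$ be the event that every non-root node $x$ on the path from the root to $v$, including $v$, is served in all frames $s-h(x),\ldots,s$.

**Lemma 4.** *(a) If frames $s-H,\ldots,s$ are recent, then on $\mathcal G\cap\mathcal E_s(v)$, node $v$ and its ancestors are current after frame $s$.*

*(b) If $h(v)\ge j\ge1$, then $\mathbb P(\mathcal E_s(v)^c)\le Cj^{-14}$.*

*(c) For every $v$ and $1\le g\le n^2$, the probability that $\mathcal E_s(v)$ fails for all $s\in[k-g,k-1]$ is at most $Cg^{-6}$.*

**Proof:** (a) Let $x_0,\ldots,x_r=v$ be the path from the root, and note that $r-i\le h(x_i)$. We show by induction on $i$ that, in each frame $s'\in[s-(r-i),s]$, node $x_i$ holds $\nu_0[s'],\ldots,\nu_{t(x_i)}[s']$ by the end of its slot.

This is true for the root. For $i\ge1$, the induction hypothesis makes $x_{i-1}$ current after frame $s'-1$. By Lemma 3, its rate in frame $s'$ is at least $\hat r(x_{i-1})$. It also holds the required versions before the slot of $x_i$ begins. Since $x_i$ is served, it receives all of them.

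(b) A node of level $h$ is addressed by at most $h+1$ tasks of its parent. At rate $\hat r$, each has intensity at least $c(h+1)^{19}$. For $h=0$, this uses $\hat r\ge\lambda b/4$. Given $\tau$, each task misses the slot with probability at most $\exp(-c(h+1)^{17}\tau)$. Averaging over $\tau$, the node is unserved with probability at most
$$\epsilon_h:=\min\{1-c,\ C(h+1)^{-16}\}.$$
Here the first bound comes from considering only $\tau\ge1$. The levels on a path are distinct, so a union bound gives $\sum_{h\ge j}(h+1)\epsilon_h\le Cj^{-14}$.

(c) Put $j=\lfloor\sqrt g\rfloor$. The requirements on levels at least $j$ hold for all $g$ values of $s$, except with probability $Cgj^{-14}\le Cg^{-6}$.

The requirements on lower levels involve only frames $s-j+1,\ldots,s$. They are therefore independent for the $j$ values $s=k-1-ij$, $0\le i<j$. Given the frame lengths, the service events are independent, and their probabilities increase with the lengths. Increasing functions of independent variables are positively correlated (Harris's inequality). Hence each of these $j$ trials succeeds with probability at least
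$$\prod_{h\ge0}(1-\epsilon_h)^{h+1}\ge c.$$
All of them fail with probability at most $(1-c)^j\le Cg^{-6}$. ∎

Lemma 5 shows that a new version typically reaches the root within $O(1)$ frames.

**Lemma 5.** *Let $w\ge k-2n^2-Q$ and $1\le g\le k-w$. Then*
$$\mathbb P\big(\mathcal G,\ w\text{ is productive, and the root lacks }w\text{ at }T_{w+g}\big)\le Cg^{-14}.$$

**Proof:** By Lemma 3(a), and by enlarging $C$, we may assume $12\le g\le Q$. Put $s=w+g-1$ and $j=\lfloor g/4\rfloor$. Let $v$ be the recipient of the first delivery in frame $w$. We may draw $v$ in advance, independently of the frame times and the clocks.

A frame is long with probability $1/e>1/4$. Thus at least $j$ of the frames $w+1,\ldots,s-1$ are long, except with probability $Ce^{-cg}$. By Lemma 3(a), version $w$ has then reached, by $T_s$, either the root or the $j$th ancestor $x$ of $v$. In the second case $h(x)\ge j$. By Lemmas 4 and 3(b), except with probability $Cj^{-14}$, node $x$ and its ancestors have rates at least $\hat r$ in frame $s$.

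Reflect the slots within frame $s$, so that lower levels come first. At rate $\hat r$, the task that sends $w$ upward from a node of level $h$ misses its slot with probability at most $Cg^2(h+1)^{-18}$. The sum over $h\ge j$ is at most $Cg^{-15}$. If no such task misses, the root receives $w$ in frame $s$. Adding the three failure probabilities completes the proof. ∎

We now combine the two directions.

**Theorem 2.** *On a network with a $(D,\gamma)$-backbone of size $n/b$, the scheme above is age-based, and every node $v$ has*
$$a_v\le\left(1+\frac{\lambda_e}{\lambda}\right)(\log^*n-\log^*b)+C,$$
*where $C$ depends only on $\lambda_e/\lambda$, $D$ and $\gamma$.*

**Proof:** Let $1\le g\le n^2$. By (10) and Lemmas 4 and 5, the following hold together with $\mathcal G$, except with probability $Cg^{-6}$:

- Node $v$ is current after some frame $s\in[k-g,k-1]$.
- At $T_{k-g}$, the root holds the version of every productive frame in $[k-2g-Q,\,k-2g)$.

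For the second item, we sum Lemma 5 over delays greater than $g$. There are at least $m+1$ such versions, and all are released at $T_{k-g}$. Hence $\nu_0[s]$ is at least the $(m+1)$th latest productive frame before $k-2g$. Since $v$ holds $\nu_0[s]$,
$$\mathbb P(L_v[k]>m+1+2g)\le Cg^{-6}.$$
For $g>n^2$, the same bound follows from (3). By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_v[k]\le\frac{m+1}p+\frac{\sqrt2}p\sum_{y\ge1}\sqrt{\mathbb P(L_v[k]\ge m+1+y)}\le\frac mp+C.$$
This holds for all $k\ge2n^3$, and (9) completes the proof. ∎

## V. Optimal Age Scaling for a Given Connectivity

It remains to exhibit backbones. A network is an *$\eta$-expander* if every set $S$ of at most $n/2$ nodes has at least $\eta|S|$ neighbors outside $S$.

**Theorem 3.** *(a) For all $3\le d<n$, the infimum of $a$ over networks of connectivity $d$ and age-based schemes is*
$$\left(1+\frac{\lambda_e}{\lambda}\right)(\log^*n-\log^*d)+O(1),$$
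*where the error is bounded in terms of $\lambda_e/\lambda$ alone.*

*(b) For fixed $d$, $\eta>0$ and $\lambda_e/\lambda$, the infimum of $a$ over age-based schemes is $(1+\lambda_e/\lambda)\log^*n+O(1)$ on every $\eta$-expander of connectivity $d$.*

**Proof:** Theorem 1 gives both lower bounds.

(a) Let $b_0=\min\{d-2,\lfloor\log n\rfloor\}$ and $N=\lceil n/b_0\rceil$. Take the binary tree on $\{1,\ldots,N\}$ in which the parent of $i\ge2$ is $\lfloor i/2\rfloor$. At most $2N2^{-h}$ of its nodes have level at least $h$. Attach the remaining nodes, at most $b_0-1$ to each tree node. The degrees are at most $b_0+2\le d$, and $b_0/2\le b\le b_0$. This is a $(2,\log2)$-backbone with $\log^*b\ge\log^*d-C$, so Theorem 2 applies.

(b) Take a breadth-first spanning tree, so that $b=1$. We use the usual concentration of distances in expanders [13]. Let $A_r$ be the set of nodes of depth at most $r$, and let $R$ be the least $r$ with $|A_r|>n/2$. Applying expansion to these sets and their complements gives
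$$|A_{R-s}|\le n(1+\eta)^{-s},\qquad n-|A_{R+s}|\le n(1+\eta)^{-s}.$$
A node of level at least $2s+1$ has a descendant exactly $2s$ hops below it, and distinct nodes give distinct descendants. Either the node lies in $A_{R-s}$, or that descendant lies outside $A_{R+s}$. Thus there are at most $2n(1+\eta)^{-s}$ such nodes. The tree is therefore a backbone with parameters depending only on $d$ and $\eta$, and Theorem 2 applies. ∎

Consequently, age-based gossiping can achieve $O(1)$ age exactly when the connectivity is at least some fixed iterate of $\log n$.

## VI. Average Age Scaling of ASUMAN

In this section, we return to ASUMAN without clusters. Let $\mathcal M_k$ be the set of minimum-age nodes at $T_k$. Each of them has rate $n\lambda/|\mathcal M_k|$ and sends its newest version to uniformly chosen neighbors. All other nodes are silent. For $k\ge1$, the set evolves as follows.

- After an unproductive frame, $\mathcal M_{k+1}$ consists of $\mathcal M_k$ and the nodes it contacted.
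- After a productive frame, $\mathcal M_{k+1}$ contains the recipients of the deliveries, and all its members received a packet in that frame. If no delivery landed in $\mathcal M_k$, it contains only those recipients.

We first show that this set frequently collapses to one node.

**Lemma 6.** *Let $k\ge1$, and let $A$ contain at least $3n/4$ nodes. Given any past at $T_k$, the set $\mathcal M_{k+2}$ is a single node of $A$ with probability at least $c$.*

**Proof:** With probability at least $c$, frame $k$ has length at most $1/(8\lambda)$ and exactly one delivery. Given this, it has at most $n/4$ gossip transmissions with probability at least $1/2$. Then $|\mathcal M_{k+1}|\le n/2$. With probability at least $pq/4$, the next frame has exactly one delivery, which lands in $A\setminus\mathcal M_{k+1}$. ∎

Starting from one node, the set can grow by one hop in every unproductive frame. This gives an upper bound.

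**Lemma 7.** *Suppose that every ball of radius $i$ has at most $V_i$ nodes, and that at least $3n/4$ nodes are within distance $r$ of $v$. Then ASUMAN has*
$$a_v\le C(r+2)\,q^{-r}\prod_{i=0}^{r-1}\left(1+\frac{dV_i}{pn}\right).$$

**Proof:** By Lemma 6, with probability at least $c$, two frames reduce the minimum-age set to a node $x_0$ within distance $r$ of $v$. Let $x_0,x_1,\ldots$ be a shortest path to $v$. Suppose that the next $i$ frames are unproductive and bring $x_i$ into the set. The set then has at most $V_i$ nodes, so the link to $x_{i+1}$ has rate $\mu\ge n\lambda/(dV_i)$. The following frame is unproductive and uses this link with probability
$$\frac{q\mu}{1+\lambda+\mu}\ge\frac q{1+dV_i/(pn)}.$$
Let $\pi$ be $c$ times the product of these lower bounds over $i<r$. Regardless of the past, each block of $r+2$ frames gives $v$ a version from that block with probability at least $\pi$. Hence $a_v\le C(r+2)/\pi$. ∎

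Lemma 8 gives the corresponding lower bound.

**Lemma 8.** *Let $0<\theta\le1$ and $q(d-1)^\theta\le\beta<1$. On every network of connectivity $d$, ASUMAN has $a\ge cn^\theta-C$, with constants depending only on $\lambda_e/\lambda$ and $\beta$.*

**Proof:** Let $\kappa(M)$ be the number of components induced by a set $M$, and put
$$\Phi(M)=(d-2)|M|+2\kappa(M).$$
Then $|M|\le\Phi(M)\le d|M|$. Since $M$ has at least $|M|-\kappa(M)$ internal edges, it has at most $\Phi(M)$ outside neighbors. An unproductive frame creates no new component, so it multiplies $\Phi(\mathcal M_k)$ by at most $d-1$. After a frame with $J\ge1$ deliveries,
$$\Phi(\mathcal M_{k+1})\le dJ+d(d+1)\Phi(\mathcal M_k)\,\mathbf 1\{\text{a delivery lands in }\mathcal M_k\}.$$
Write $f_k=\Phi(\mathcal M_k)^\theta$. Using $(d+1)^\theta\le2/q$ and $\mathbb EJ=\lambda$, we obtain
$$\mathbb E[f_{k+1}\mid\text{past}]\le\left(\beta+\frac{4\lambda|\mathcal M_k|}{q^2n}\right)f_k+\frac{2\lambda}q.$$
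Choose a constant $\varepsilon\in(0,1/2]$ such that the coefficient of $f_k$ is at most $(1+\beta)/2$ whenever $|\mathcal M_k|\le\varepsilon n$.

Fix $k\ge3$ and condition on $|\mathcal M_k|=1$, which has probability at least $c$ by Lemma 6. Let $\zeta$ be the first $s\ge k$ with $|\mathcal M_s|>\varepsilon n$. By induction, $\mathbb E[f_s\mathbf 1\{s\le\zeta\}]\le C_1$ for all $s\ge k$ and some constant $C_1$. Put
$$g=\left\lfloor\frac1{4C_1}\left(\frac{\varepsilon n}{d+1}\right)^\theta\right\rfloor\ge cn^\theta-1.$$
We may assume $g\ge1$. With probability at least $1/2$, summing over $k\le s\le\min\{\zeta,k+g\}$,
$$\sum_s|\mathcal M_s|\le\Big(\sum_sf_s\Big)^{1/\theta}\le(4C_1g)^{1/\theta}\le\frac{\varepsilon n}{d+1}.$$
This forces $\zeta>k+g$. Every node that receives a packet in frames $k,\ldots,k+g-1$ belongs to, or is adjacent to, one of these sets. Thus at least half of the nodes receive nothing, and have age at least $g$ at $T_{k+g}$. Hence $a+1\ge cg$. ∎

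A connected $d$-regular graph is *Ramanujan* if all its adjacency eigenvalues other than $\pm d$ have absolute value at most $2\sqrt{d-1}$. For fixed $d$, Lubetzky and Peres [14, Cor. 2] show that every node of such a graph is within distance $\log_{d-1}n+3\log_{d-1}\log n$ of all but $o(n)$ nodes.

**Theorem 4.** *Fix $\lambda_e/\lambda$, and consider ASUMAN without clusters.*

*(a) Fix $d\ge3$, and let $\alpha=\min\{1,\log(1+\lambda/\lambda_e)/\log(d-1)\}$. Every network of connectivity $d$ has $a\ge n^{\alpha-o(1)}$, and $d$-regular Ramanujan graphs have $a=n^{\alpha+o(1)}$.*

*(b) If $d=n^{o(1)}$, then $a\to\infty$. Conversely, for every fixed integer $r\ge1$, there is a family of vertex-transitive networks with connectivity at most $rn^{1/r}$ and $a=O(1)$.*

**Proof:** (a) For the lower bound, apply Lemma 8 with any $\theta<\alpha$. If $\alpha=1$, the upper bound follows from (3). Otherwise, apply Lemma 7 with the radius from [14] and $V_i=\min\{n,3(d-1)^i\}$. The factors with $i\le\log_{d-1}n$ have a bounded product, by a geometric sum. The other $O(\log\log n)$ factors are each at most $1+d/p$. Thus $a\le n^\alpha(\log n)^{O(1)}$.

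(b) Apply Lemma 8 with $\beta=\sqrt q$ and $\theta=\min\{1,\log(1/q)/(2\log(d-1))\}$. If $d=n^{o(1)}$, then $n^\theta\to\infty$.

For the converse, let the nodes be the $n=s^r$ words of length $r$ over $s$ letters, adjacent when they differ in one position. The degree is $d=r(s-1)$ and the diameter is $r$. For $i<r$, we may take $V_i=rs^{r-1}$, so $dV_i\le r^2n$. Lemma 7 then gives a bound independent of $n$. ∎

Infinite families of Ramanujan Cayley graphs exist whenever $d-1$ is a prime congruent to 1 modulo 4 [15]. If also $d-2>\lambda/\lambda_e$, they are symmetric networks of finite connectivity with $a=o(n)$, contrary to [1, Thm. 3]. The argument there accounts only for deliveries to a node or its neighbors. However, a run of $r$ unproductive frames has probability $q^r$ and can carry a version to about $(d-1)^r$ nodes. When $d-2<\lambda/\lambda_e$, Lemma 8 with $\theta=1$ confirms the $\Omega(n)$ bound on every network.

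## VII. Conclusion and Discussion

We determined, up to an additive constant, the least age obtainable with connectivity $d$ by shifting rate from stale to fresh nodes once per frame. Constant age requires only an iterated logarithm of connectivity, whereas ASUMAN without clusters requires a power of $n$. These are scaling results. The constant in Theorem 2 is not optimized and would dominate $\log^*n$ at practical sizes.

The ordering condition in (1) cannot be dropped from the lower bound. Let the source feed the root of a balanced binary tree, and give each link into level $h$ the fixed rate $c\lambda2^{h/2}$. For small $c$, the total rate is at most $n\lambda$. By the equations of [3], the age of a node is $\lambda_e$ times the sum of the reciprocal rates on its path, which is $O(1)$. Since Theorem 1 also holds for this source, the $\log^*n$ term is the cost of assigning rates by age.

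Two questions remain open. Our scheme chooses both the recipient and the version of each packet, and we do not know the optimum when nodes must send their newest version to a uniformly chosen neighbor. We also do not know the optimum when ages are compared only within clusters or neighborhoods.
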